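# A Potential-Guided Route-then-Schedule Method for Coordinated Vehicle Platooning: Unconditional Guarantees and Matching Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trucks save fuel by driving in platoons, but platoons form only when routes and departure times are planned together. Luo and Larson proposed a heuristic that alternates between routing and scheduling, and they bounded its optimality gap under conditions on the iterates. We change the feedback between the two steps and obtain a gap bound that holds on every instance after a number of iterations linear in the fleet size. The bound depends on the number $\kappa$ of convoys that a vehicle joins in an optimal plan. For every $\kappa$ it gives a smaller approximation ratio than the earlier theorem. We prove that this ratio is best possible, unless P = NP, when lead vehicles save no fuel, when platoons are pairs, and for Luo and Larson's saving rates with $\kappa=1$. We also determine the approximation threshold of the unrestricted problem when fuel is proportional to time, and we recover a constant fraction of the optimal savings on trees in polynomial time.

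## 1 Introduction

Vehicles that drive closely behind one another meet less air resistance. The coordinated vehicle platooning problem (CVPP) asks for routes and departure times that respect each vehicle's time window and minimize the fuel used by the fleet.

Larsson et al. (2015) proved that the routing decision alone is NP-hard. Boysen et al. (2018) studied vehicles with identical paths, and Bhoopalam et al. (2020) solved special cases with two-truck platoons. Abdolmaleki et al. (2021) treated the problem on a time-expanded network and gave an approximation algorithm for a restricted version. For fixed routes that form a tree of one-way roads, Luo (2022) obtained a fraction of order $1/T$ of the optimal savings, where $T$ is the number of time buckets. That paper also gives an approximation scheme under regularity conditions.

The work closest to ours is the repeated route-then-schedule heuristic method (RSHM) of Luo and Larson (2022). Their Theorem 1 has three kinds of conclusions:

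- The RSHM terminates. No bound on the number of iterations is stated.
- If the last two route assignments coincide, two gap bounds are available. One is expressed through an optimal solution. The other is explicit and needs a further condition on the history of the run.
- If the last two route assignments coincide and the iterates satisfy a noncrossing condition relative to an optimal solution, the output is optimal.

Zhao and Leus (2022) refined the subproblems and the cost updates and reported better computational performance. We know of no later improvement of the worst-case analysis.

Our method uses the potential of Rosenthal (1973), which Anshelevich et al. (2008) applied to cost sharing in networks. Gupta et al. (2023) used this potential to guide local search for set cover, and Lemmas 1 and 2 below adapt their descent and averaging arguments. Our hardness proof builds on the maximum-coverage reduction of Feige (1998).

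### 1.1 Contributions and Organization

We propose a potential-guided route-then-schedule method (PRSM). Like the RSHM, it prices current routes at platoon-averaged fuel costs. The RSHM values untried platoons optimistically, whereas the PRSM credits them with a specific part of their savings.

1. **An unconditional guarantee (Theorem 1).** For $N$ vehicles, $\lceil N/\varepsilon\rceil$ iterations give the ratio $\rho(\kappa,\lambda)+O(\varepsilon)$, where $\lambda$ is the platoon size limit and $\rho$ is defined in (3). Nothing is assumed about the iterates. With Luo and Larson's saving rates, $\lambda=10$ and $\kappa=1$, the worst-case excess fuel falls from 10.13% to 3.19%. The unmodified RSHM cannot achieve this (Proposition 1).
2. **Polynomial-time cases (Corollary 1).** We recover $1/2-\varepsilon$ of the optimal savings on one-way trees and $1/4-\varepsilon$ on two-way trees, with no regularity condition. A further polynomial variant applies to arbitrary networks when fuel is proportional to time.
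3. **Matching hardness (Theorem 2).** The ratio $\rho(\kappa,\lambda)$ is optimal in the cases listed in the abstract. If $\kappa$ is unrestricted, no polynomial algorithm has a better constant ratio than sending each vehicle alone on a shortest path, unless P = NP.

Section 2 presents the method and its guarantee. Section 3 gives the lower bounds, and Section 4 evaluates the bounds numerically. Proofs are in the appendices.

## 2 Problem Formulation and Solution Method

### 2.1 The Problem and the Known Guarantee

Let $\mathcal G=(\mathcal N,\mathcal E)$ be a directed graph in which edge $e$ has fuel cost $C_e>0$ and travel time $T_e>0$. Each of the $N$ vehicles $v\in\mathcal V$ has an origin $O_v$, a destination $D_v\ne O_v$ and a time window $[T^O_v,T^D_v]\subset\mathbb R_+$. A *trip* of $v$ is a simple $O_v$–$D_v$ path $R_v$, driven without stopping inside the window. We assume that every vehicle has a trip.

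A *plan for* $U\subseteq\mathcal V$ gives each vehicle of $U$ a trip and partitions the users of each edge into *platoons*. The members of a platoon enter the edge at the same time, and there are at most $\lambda\in\{2,3,\dots,\infty\}$ of them. A platoon of size one is *trivial*. We write $C_P$ for the cost of the edge of platoon $P$. A *plan*, without qualification, is a plan for $\mathcal V$.

The saving rates of lead and trailing vehicles satisfy $0\le\sigma^l\le\sigma^f<1$ and $\sigma^f>0$. Put
$$s(1)=0,\qquad s(k)=\sigma^l+(k-1)\sigma^f\quad(k\ge2),\qquad c(k)=k-s(k).$$
The unplatooned cost, the savings and the fuel cost of a plan $X$ are
$$L(X)=\sum_{P}C_P|P|,\qquad S(X)=\sum_P C_P\,s(|P|),\qquad z(X)=L(X)-S(X).$$
The sums run over all platoons of $X$. The CVPP is to minimize $z$, and $z^*$ denotes the minimum.

Let $\rho_\infty=\lambda/c(\lambda)$, read as $1/(1-\sigma^f)$ if $\lambda=\infty$. The explicit bound of Luo and Larson (2022, Theorem 1(e)) concerns the last plan $X$ of the RSHM. It assumes that the last two route assignments coincide and that the sets of earlier iterations with a similar platoon configuration are all empty. It states that
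$$z(X)-z^*\le\sum_P C_P\Big[\Big(1-\frac{|P|}{\lambda}\Big)(\sigma^f-\sigma^l)+\mathbf 1\{|P|=1\}\sigma^l\Big].\tag{1}$$
The right side equals $z(X)-L(X)/\rho_\infty$. Thus (1) says that $L(X)\le\rho_\infty z^*$, and it yields the ratio $\rho_\infty$.

### 2.2 Formulation of the Subproblems

With $H_k=1+\frac12+\dots+\frac1k$, define
$$\psi(k)=\sum_{j=1}^k\frac{s(j)}{j}=\sigma^f(k-H_k)+\sigma^l(H_k-1)\qquad(k\ge1),$$
and let $\psi(0)=0$. The *credited savings* and the *potential* of a plan are
$$\Psi(X)=\sum_PC_P\,\psi(|P|),\qquad \Phi(X)=L(X)-\Psi(X).$$
The ratio $s(j)/j$ is nondecreasing. Hence
$$\tfrac12 s(k)\le\tfrac12(k-1)(\sigma^l+\sigma^f)\le\psi(k)\le s(k).\tag{2}$$

#### 2.2.1 Corridors and convoys

**Definition 1.** A *corridor* is a subgraph $J$ of $\mathcal G$ with node labels $\pi_i$ such that $T_{i,j}=\pi_j-\pi_i$ for every edge $(i,j)$ of $J$.

Examples are a single edge, a forest of one-way roads, and the union of all fastest paths out of a node. The method takes as input a family $\mathcal J$ of corridors that covers $\mathcal E$. Such a family always exists.

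**Definition 2.** A plan $K$ for a set $U(K)$ is a *convoy* on $J\in\mathcal J$ if there are a number $\theta$ and subpaths $Q_v\subseteq R_v\cap J$, $v\in U(K)$, with two properties:

- Vehicle $v$ passes each node $i$ of $Q_v$ at time $\theta+\pi_i$.
- Every nontrivial platoon that contains $v$ lies on $Q_v$.

A subpath may be a single node, and $U(K)$ may be empty.

The members of a convoy may use different routes and may change partners many times. What they share is the timetable $\theta+\pi$.

**Definition 3.** The *convoy number* $\kappa(X)$ is the least $\kappa\ge1$ for which the nontrivial platoons of $X$ can be partitioned into classes with two properties:

- Each vehicle appears in at most $\kappa$ classes.
- Each class is a convoy when the vehicles appearing in it keep their trips from $X$ and drive alone outside the platoons of the class.

#### 2.2.2 The routing problem

Given prices $p_v$, the *gain* of a plan $K$ for $U(K)$ is $\sum_{v\in U(K)}p_v-\Phi(K)$. The convoy routing problem (CRP) asks for a convoy of maximum gain.

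For each corridor $J$ this is a mixed-integer linear program with a single time variable $\theta$. The binary variable $u_v$ indicates membership. Binary edge vectors $x_v^1,x_v^2,x_v^3$ describe the route before, on and after $Q_v$, and $x_v$ is their sum. Binary node vectors $a_v,b_v$ mark the ends of $Q_v$. The vectors $x^2_v,a_v,b_v$ are supported on $J$. The nonnegative integer $q_{e,k}$ counts the platoons of size $k$ on $e\in J$, for $2\le k\le\min\{\lambda,N\}$. With $\partial$ denoting outflow minus inflow, the program is
$$
\begin{aligned}
\max\quad&\sum_v\big(p_vu_v-C^\top x_v\big)+\sum_{e\in J}\sum_k C_e\psi(k)q_{e,k}\\
\text{s.t.}\quad&\partial x_v^1=u_v\mathbf 1_{O_v}-a_v,\quad \partial x_v^2=a_v-b_v,\quad \partial x_v^3=b_v-u_v\mathbf 1_{D_v}&&\forall v,\\
&\textstyle\sum_{e\text{ entering }i}x_{v,e}\le u_v\mathbf 1\{i\ne O_v\}&&\forall v,i,\\
&\textstyle\sum_k k\,q_{e,k}\le\sum_v x^2_{v,e}&&\forall e\in J,\\
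&T_v^O+T^\top x_v^1\le\theta+\pi^\top a_v+M(1-u_v)&&\forall v,\\
&\theta+\pi^\top b_v+T^\top x_v^3\le T_v^D+M(1-u_v)&&\forall v,
\end{aligned}
$$
where $M=\max_vT^D_v+\max_i|\pi_i|$. A corridor has no directed cycle, and deleting a cycle from $x^1_v$ or $x^3_v$ preserves feasibility and improves the objective. The first two constraints therefore give each member a simple route at an optimum. The last two enforce its time window.

#### 2.2.3 The scheduling problem

For fixed routes, the scheduling problem chooses departure times and platoons to minimize $\Phi$. This is the scheduling problem of Luo and Larson with reward $\psi(k)$ in place of $s(k)$. Our analysis requires only that the solver return a plan no worse than its starting plan, so it may be interrupted at any time.

### 2.3 The Method and Its Guarantee

The price of vehicle $v$ in a plan $X$ is its platoon-averaged fuel cost,
$$p_v(X)=\sum_{P\ni v}C_P\,\frac{c(|P|)}{|P|}.$$
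These prices sum to $z(X)$.

**Algorithm 1 (PRSM).** Let $X^{(0)}$ send each vehicle alone on a cheapest trip. For $n=1,2,\dots$:

1. **Feedback.** Compute the prices $p_v(X^{(n-1)})$.
2. **Route.** Solve the CRP to obtain a convoy $K$ with gain $\delta_n\ge0$. If $\delta_n=0$, set $X^{(n)}=X^{(n-1)}$ and stop. Otherwise form $Y$ by deleting the vehicles $U(K)$ from $X^{(n-1)}$ and adding $K$.
3. **Schedule.** Starting from $Y$, find a plan $X^{(n)}$ on the same routes with $\Phi(X^{(n)})\le\Phi(Y)$.

At any time, the output is the plan of least fuel cost found so far.

Write $z^{(n)}=z(X^{(n)})$ and $\hat z_n=\min_{i\le n}z^{(i)}$. Let $\varepsilon_n=\frac Nn(z^{(0)}-z^*)$, except that $\varepsilon_n=0$ if the algorithm stops in iteration $n$. Define
$$\rho(\kappa,\lambda)=\sup_{1\le k\le\lambda}\frac{k-\psi(k)/\kappa}{c(k)}.\tag{3}$$
The following theorem is proved in Appendix A.

**Theorem 1.** *Consider any CVPP instance and any corridor family covering $\mathcal E$. Let $X^*$ be an optimal plan and let $\kappa\ge\kappa(X^*)$.*

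*(a) The PRSM stops after finitely many iterations, and $\sum_n\delta_n\le z^{(0)}-z^*$. If $n\ge N/\varepsilon$, then $\varepsilon_n\le\varepsilon(\rho_\infty-1)z^*$.*

*(b) For every plan $X$ and every iteration $n$,*
$$\hat z_n\le L(X)-\frac{\Psi(X)}{\kappa(X)}+\varepsilon_n.$$

*(c) At every iteration $n$,*
$$\hat z_n-z^*\le\sum_{P\text{ in }X^*}C_P\Big(s(|P|)-\frac{\psi(|P|)}{\kappa}\Big)+\varepsilon_n\le\Big(1-\frac1{2\kappa}\Big)S(X^*)+\varepsilon_n .$$

*(d) At every iteration $n$, we have $\hat z_n\le\rho(\kappa,\lambda)z^*+\varepsilon_n$, and*
$$\rho(\kappa,\lambda)-1\le\Big(1-\frac1{2\kappa}\Big)(\rho_\infty-1).$$

*(e) For every plan $X$, the number $\kappa(X)$ is at most the largest number of edges in a route of $X$. If $\mathcal G\in\mathcal J$, then $\kappa(X)=1$. If the roads form a rooted tree, with two-way roads allowed, and $\mathcal J$ contains the corridor of all upward edges and that of all downward edges, then $\kappa(X)\le2$.*

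For $\kappa=1$, an optimal platoon of size $k\ge2$ contributes $\sigma^l+(\sigma^f-\sigma^l)(H_k-1)$ per unit cost to the bound in (c). This loss grows logarithmically in $k$, while the savings grow linearly.

**Remark 1.** The conditional bounds of Luo and Larson can be smaller on a particular instance. They are retained by running the RSHM alongside the PRSM and keeping the better plan. That plan satisfies Theorem 1 always, and it satisfies their gap bounds and their optimality statement whenever the corresponding hypotheses hold.

### 2.4 Polynomial-Time Cases

Theorem 1 counts iterations, each of which may involve integer programs. In the following cases the total running time is polynomial.

A *leg* of a plan is a maximal path along which the same set of two or more vehicles forms a platoon. Let $\ell(X)$ be the largest number of legs of a vehicle, or $1$ if there are no legs.

**Corollary 1.** *The following plans can be computed in time polynomial in the input size and $1/\varepsilon$.*

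*(a) If the roads form a tree, a plan with savings at least $(\frac14-\varepsilon)S(X^*)$. If all roads are one-way, the factor is $\frac12-\varepsilon$.*

*(b) On any network with $C$ proportional to $T$, a plan whose cost is at most $L(X)-\Psi(X)/\ell(X)+\varepsilon(z^{(0)}-z^*)$ for every plan $X$.*

## 3 Limits on the Guarantees

The results of this section are proved in Appendix B. The first shows that the RSHM must be modified to obtain Theorem 1.

**Proposition 1.** *For every finite $\lambda$ there are instances on which every plan has convoy number $1$, the hypotheses of (1) hold, and the ratio attained by the RSHM is arbitrarily close to $\rho_\infty$.*

The second result applies to all algorithms. Let $\bar\psi(k)=(\sigma^l+\sigma^f)(k-H_k)$, and define $\rho^-(\kappa,\lambda)$ by (3) with $\bar\psi$ in place of $\psi$. Since $0\le H_k-1\le k-H_k$, we have $\psi\le\bar\psi\le(1+\sigma^l/\sigma^f)\psi$. Moreover, $\bar\psi(k)=\psi(k)$ if $\sigma^l=0$ or $k=2$.

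**Theorem 2.** *Fix rational saving rates, $\lambda$, an integer $\kappa\ge1$ and $\varepsilon>0$. Approximating the CVPP within $\rho^-(\kappa,\lambda)-\varepsilon$ is NP-hard. This holds for acyclic instances with $C=T$ that come with a corridor family such that every plan has convoy number at most $\kappa$ and both subproblems of Section 2.2 are solvable in polynomial time. Consequently, unless P = NP:*

*(a) If $\sigma^l=0$, or if the supremum in (3) is attained at $k=2$ (in particular if $\lambda=2$), then $\rho(\kappa,\lambda)$ cannot be replaced by a smaller constant for any polynomial-time method with free access to the two subproblems.*

*(b) Without a bound on the convoy number, no polynomial-time algorithm has ratio $\rho_\infty-\varepsilon$.*

When $C$ is proportional to $T$, shortest paths achieve the ratio $\rho_\infty$, so (b) is an exact threshold. The case $\sigma^l=0$ is the saving model used, for example, by Zhao and Leus (2022).

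In the instances of Theorem 2, all users of an edge can platoon. The time-free routing problem on the whole network, which is the first step of the RSHM, is therefore itself NP-hard to approximate within $1/(1-\sigma^f)-\varepsilon$. Part (a) does not grant free access to that problem.

## 4 Numerical Values of the Bounds

Table 1 evaluates the formulas at $\sigma^l=0.02$ and $\sigma^f=0.1$, the rates in Luo and Larson's experiments.

**Table 1.** Worst-case excess fuel, in percent.

| Bound | $\lambda=2$ | $\lambda=5$ | $\lambda=10$ | $\lambda=\infty$ |
|---|---|---|---|---|
| Conditional bound (1) | 6.38 | 9.17 | 10.13 | 11.11 |
| Theorem 1, $\kappa=2$ | 4.79 | 5.92 | 6.03 | 6.03 |
| Hardness, $\kappa=2$ | 4.79 | 5.61 | 5.61 | 5.61 |
| Theorem 1 and hardness, $\kappa=1$ | 3.19 | 3.19 | 3.19 | 3.19 |

For $\kappa=1$, the excess $(s(k)-\psi(k))/c(k)$ equals $0.06/1.88$ at $k=2$. Passing from $k-1$ to $k\ge3$ adds $0.08/k$ to the numerator and $0.9$ to the denominator. Since $0.08/2.7<0.06/1.88$, the supremum is attained at $k=2$, and Theorem 2(a) applies for every $\lambda$.

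## 5 Concluding Remarks

Crediting a new platoon with $\psi(k)$ gives the route-then-schedule approach a guarantee on every instance. The improvement over $\rho_\infty$ is of order $1/\kappa$, and Theorem 2 shows that this order is unavoidable. Larger corridors can reduce $\kappa$ at the price of a harder routing problem.

When $\sigma^l>0$ and the supremum in (3) is not attained at $k=2$, a gap remains between $\rho^-$ and $\rho$. We have not tested the method computationally.

## References

- Abdolmaleki M, Shahabi M, Yin Y, Masoud N (2021). Itinerary planning for cooperative truck platooning. *Transportation Res. Part B* 153.
- Anshelevich E, Dasgupta A, Kleinberg J, Tardos É, Wexler T, Roughgarden T (2008). The price of stability for network design with fair cost allocation. *SIAM J. Comput.* 38(4).
- Arora S, Lund C, Motwani R, Sudan M, Szegedy M (1998). Proof verification and the hardness of approximation problems. *J. ACM* 45(3).
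- Bhoopalam AK, Agatz N, Zuidwijk R (2020). Spatial and temporal synchronization of truck platoons. ERIM report ERS-2020-014-LIS.
- Boysen N, Briskorn D, Schwerdfeger S (2018). The identical-path truck platooning problem. *Transportation Res. Part B* 109.
- Edmonds J, Johnson EL (1973). Matching, Euler tours and the Chinese postman. *Math. Programming* 5.
- Feige U (1998). A threshold of ln n for approximating set cover. *J. ACM* 45(4).
- Grötschel M, Lovász L, Schrijver A (1981). The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica* 1.
- Gupta A, Lee E, Li J (2023). A local search-based approach for set covering. *Proc. SOSA*; arXiv:2211.04444.
- Larsson E, Sennton G, Larson J (2015). The vehicle platooning problem: Computational complexity and heuristics. *Transportation Res. Part C* 60.
- Luo F (2022). Coordinated vehicle platooning on tree networks: Efficient time discretization and strengthened formulation. arXiv:2205.11043.
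- Luo F, Larson J (2022). A repeated route-then-schedule approach to coordinated vehicle platooning: Algorithms, valid inequalities and computation. *Oper. Res.* 70; arXiv:2004.13758.
- Raz R (1998). A parallel repetition theorem. *SIAM J. Comput.* 27(3).
- Rosenthal RW (1973). A class of games possessing pure-strategy Nash equilibria. *Internat. J. Game Theory* 2.
- Zhao B, Leus R (2022). An improved decomposition-based heuristic for truck platooning. arXiv:2210.05562.

## Appendix A: Supplement to Section 2

Put $\varphi(k)=k-\psi(k)=\sum_{j\le k}c(j)/j$, so that $\Phi(X)=\sum_PC_P\,\varphi(|P|)$. The increments $c(j)/j$ are positive and nonincreasing.

**Lemma 1.** *Let $X$ be a plan, and let $K$ be any plan for a set $U$, with gain $\delta$ at the prices $p(X)$. Form $Y$ by deleting $U$ from $X$ and adding $K$. Then $Y$ is a plan and $\Phi(Y)\le\Phi(X)-\delta$.*

*Proof.* A nonempty subset of a platoon is a valid platoon, so $Y$ is a plan. Deleting $r$ members from a platoon $P$ of size $k$ lowers $\Phi$ by
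$$C_P\sum_{j=k-r+1}^k\frac{c(j)}j\ge r\,C_P\frac{c(k)}k.$$
Summing over $P$ shows that the deletion lowers $\Phi$ by at least $\sum_{v\in U}p_v(X)$. Adding $K$ raises it by $\Phi(K)$. ∎

**Lemma 2.** *Suppose that every convoy has gain at most $\delta\ge0$ at prices $p$. Then every plan $X$ satisfies*
$$\sum_vp_v\le L(X)-\Psi(X)/\kappa(X)+N\delta.$$

*Proof.* Let $\kappa=\kappa(X)$, and list the convoys given by the classes of Definition 3. A single vehicle on its trip from $X$ is also a convoy, because $\mathcal J$ covers $\mathcal E$. Add copies of these convoys until each vehicle occurs exactly $\kappa$ times. The list has at most $\kappa N$ entries.

Each route of $X$ occurs $\kappa$ times in the list, and each nontrivial platoon occurs once. Summing the gains gives
$$\kappa\sum_vp_v-\kappa L(X)+\Psi(X)\le\kappa N\delta.$$
Divide by $\kappa$. ∎

**Proof of Theorem 1.**

(a) Lemma 1 and Step 3 give $\Phi(X^{(n)})\le\Phi(X^{(n-1)})-\delta_n$. The potential depends only on routes and platoons, so it takes finitely many values and the algorithm stops. We have $\Phi(X^{(0)})=z^{(0)}$, and (2) gives $\Phi\ge z\ge z^*$. Hence $\sum_n\delta_n\le z^{(0)}-z^*$.

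Since $k\le\rho_\infty c(k)$ for $k\le\lambda$, we also have $z^{(0)}\le L(X^*)\le\rho_\infty z^*$. This gives the bound on $\varepsilon_n$.

(b) By (a), some $i\le n$ has $N\delta_i\le\varepsilon_n$. If the algorithm stops in iteration $n$, take $i=n$. Apply Lemma 2 to the prices of $X^{(i-1)}$, whose sum is $z^{(i-1)}\ge\hat z_n$.

(c) Take $X=X^*$ in (b), substitute $L(X^*)=z^*+S(X^*)$, and use (2).

(d) By (3),
$$L(X^*)-\frac{\Psi(X^*)}\kappa=\sum_PC_P\Big(|P|-\frac{\psi(|P|)}\kappa\Big)\le\rho(\kappa,\lambda)\,z^*.$$
By (2),
$$\rho(\kappa,\lambda)-1=\sup_{k\le\lambda}\frac{s(k)-\psi(k)/\kappa}{c(k)}\le\Big(1-\frac1{2\kappa}\Big)\sup_{k\le\lambda}\frac{s(k)}{c(k)}.$$
The last supremum is $\rho_\infty-1$.

(e) For the first claim, make each nontrivial platoon its own class. For the others, note that the *phase* of a vehicle, meaning its passing time at $i$ minus $\pi_i$, is constant along any subpath inside a corridor. If $\mathcal G\in\mathcal J$, group the platoons by phase. In a rooted tree, each route is an upward path followed by a downward path. Group the platoons by direction and phase. ∎

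**Proof of Corollary 1.** We run at most $\lceil N/\varepsilon\rceil$ iterations and let Step 3 return $Y$. It remains to implement Step 2.

(a) Use the corridors of Theorem 1(e), so that $\kappa=1$ for a one-way tree and $\kappa=2$ otherwise. Routes are unique. Hence $L\equiv z^{(0)}$ and $z^{(0)}-z^*=S(X^*)$, and the claimed factors follow from Theorem 1(c) whenever the CRP can be solved.

Fix a corridor $J$, and write $C(R_v)$ for the unplatooned cost of $R_v$. A member of a convoy that is in no nontrivial platoon contributes $p_v-C(R_v)\le0$ and can be dropped. For each other member, extend $Q_v$ to the whole path formed by the edges of $R_v\cap J$. The feasible phases of $v$ form a closed interval, so it suffices to try the left endpoints of these intervals as $\theta$.

For fixed $\theta$ we choose a set $U$ of available vehicles. Let $m_e(U)$ count those that use $e\in J$. There are three cases.

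*Case $\lambda\ge N$.* The function $\psi$ is convex with $\psi(0)=0$, so one platoon per edge is best. The negative gain is
$$\sum_{v\in U}(C(R_v)-p_v)-\sum_{e\in J}C_e\psi(m_e(U)).$$
This is submodular in $U$ and can be minimized in polynomial time (Grötschel et al. 1981).

*Case $\lambda=2$.* Edge $e$ earns $\frac12C_e\psi(2)\big(m_e-\mathbf 1\{m_e\text{ odd}\}\big)$. The negative gain thus has the form $\sum_{v\in U}w_v+\sum_{e:\,m_e\text{ odd}}w_e$. Ignore directions, and add to the forest $J$ a chord of weight $w_v$ between the ends of $Q_v$ for each available $v$. The edge sets with all degrees even are exactly those consisting of the chords of some $U$ and the edges with $m_e(U)$ odd. A minimum-weight such set is a minimum $\emptyset$-join. It can be found in polynomial time for weights of any sign (Edmonds and Johnson 1973).

*Case $3\le\lambda<N$.* Apply the first case to an auxiliary instance with no size limit and with both rates equal to $\sigma=(\sigma^l+\sigma^f)/2$. There a platoon of size $k\ge2$ saves $k\sigma$ and is credited with $(k-1)\sigma\ge s(k)/2$. Such a platoon can be split into pairs and triples, whose true savings are $s(2)=2\sigma$ and $s(3)\ge3\sigma$. Every auxiliary plan therefore yields a feasible plan with at least the same savings. In particular, the optimal auxiliary savings are at most $S(X^*)$. Theorem 1(b) for the auxiliary instance, with $X=X^*$, gives savings at least $S(X^*)/(2\kappa)-\varepsilon S(X^*)$.

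(b) Scale so that $C=T$, and let $d$ be the shortest-path distance. A *candidate* consists of nodes $a,b$, a time $\theta$ and a set $U$ of at most $\lambda$ vehicles such that
$$T_v^O+d(O_v,a)\le\theta\le T_v^D-d(a,b)-d(b,D_v)\qquad(v\in U).$$
Its *value* is
$$\sum_{v\in U}\big(p_v-d(O_v,a)-d(b,D_v)\big)-\varphi(|U|)\,d(a,b).$$
To find a best candidate, enumerate $a$, $b$, $|U|$ and the left endpoints for $\theta$, and sort the available vehicles.

Make each leg of $X$ its own class. The end nodes, starting time and vehicles of a leg form a candidate whose value is at least the gain of that class. A single-vehicle convoy is dominated in the same way, with $a=O_v$ and $b=D_v$. The proof of Lemma 2 therefore applies with $\ell(X)$ in place of $\kappa(X)$ and the best value in place of $\delta$. Lemma 1 allows any plan for a subset. So the proof of Theorem 1(b) goes through once we convert a candidate into a plan for $U$ whose gain is at least its value.

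Fix a shortest $a$–$b$ path $Q$, timed to start at $\theta$. For $v\in U$, take a shortest $O_v$–$a$ path (the prefix) and a shortest $b$–$D_v$ path (the suffix). Let $a'$ be the last node of $Q$ that lies on the prefix. Let $b'$ be the first node of $Q$, at or after $a'$, that lies on the suffix. Send $v$ along the prefix to $a'$, along $Q$ to $b'$ on the timetable of $Q$, and then along the suffix. This can only delay its departure and advance its arrival.

If this walk is not simple, its prefix and suffix parts meet. In that case send $v$ alone on a shortest path, which costs at most $d(O_v,a)+d(b,D_v)$.

On each edge of $Q$, platoon the vehicles that follow its timetable there. There are at most $|U|$ of them, and $\varphi$ is increasing. Hence the gain is at least the value. ∎

## Appendix B: Supplement to Section 3

**Proof of Proposition 1.** Vehicles $v=1,\dots,\lambda$ have separate origins and windows $[0,v+2]$. They all finish on one common edge with cost and time $1$. Vehicle $v$ reaches that edge by one of two private paths. The slow path has cost $\epsilon$ and time $v+1$. The fast path has cost $2\epsilon$ and time $1$. Only one edge is shared, so every plan has convoy number $1$.

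The first routing problem of the RSHM selects the slow paths. Vehicle $v$ must then enter the common edge at time $v+1$, so nobody platoons. In the second routing problem the slow paths still cost $\epsilon$, and the unexplored fast paths cost $2\epsilon$. The routes repeat, and the RSHM stops with cost $\lambda(1+\epsilon)$. Its similarity sets are empty, since they require at least three iterations.

On the fast paths all vehicles can platoon, so $z^*\le c(\lambda)+2\lambda\epsilon$. Let $\epsilon\to0$. ∎

### B.1 A Family of Partitions

Fix integers $k$ and $\kappa\ge1$ with $2\le k\le\lambda$. Write $[n]=\{1,\dots,n\}$ and
$$g(r)=\frac1k\,\mathbb E\big[(\mathrm{Bin}(k,r)-1)^+\big]=r-\frac{1-(1-r)^k}{k}.$$

**Lemma 3.** *For every integer $h\ge1$ and every $\zeta>0$ there are integers $\Delta,\mu$ and partitions $\mathcal Z_1,\dots,\mathcal Z_{\kappa\Delta}$ of $\Omega=[h]\times[\mu]$ into blocks of size $k$ or $1$ with the following properties, where $m=h\mu$.*

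*(i) Suppose that $y_i$ and $y_i'$ lie in one block of $\mathcal Z_i$ for each $i$, and that $y_i'$ and $y_{i+1}$ have the same second coordinate for each $i$, with $y_{\kappa\Delta+1}=y_1$. Then $y_i=y_i'$ for all $i$.*

*(ii) Each partition has at most $\zeta m$ singletons.*

*(iii) For every $j\in[\kappa]$ and $U\subseteq\Omega$,*
$$\frac1\Delta\sum_{i=(j-1)\Delta+1}^{j\Delta}\ \sum_{Z\in\mathcal Z_i}(|Z\cap U|-1)^+\le m\big(g(|U|/m)+\zeta\big).$$

*Proof.* Let $\Delta=\lceil8/\zeta^2\rceil$, and let $\mu$ be a large multiple of $k$. Form the partitions independently by cutting uniformly random orderings of $\Omega$ into blocks of size $k$.

Fix $j$ and $U$, and let $F$ be the double sum in (iii). Sampling $k$ elements with and without replacement gives distributions at total variation distance at most $k^2/m$. Hence, for large $\mu$,
$$\mathbb EF\le m\Delta\,g(|U|/m)+\Delta k^2\le m\Delta\big(g(|U|/m)+\zeta/2\big).$$
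A transposition in one ordering changes $F$ by at most $1$. Exposing the $m\Delta$ entries one at a time therefore gives a martingale with differences at most $1$. Azuma's inequality yields
$$\Pr[F\ge\mathbb EF+\zeta m\Delta/2]\le e^{-\zeta^2m\Delta/8}\le e^{-m}.$$
So (iii) fails with probability at most $\kappa2^me^{-m}<1/2$.

For $w\in[\mu]$ put $W_0(w)=\{w\}$. Let $W_i(w)$ be the set of second coordinates that occur in blocks of $\mathcal Z_i$ meeting $[h]\times W_{i-1}(w)$. Then $|W_i(w)|\le(hk)^i$. Call $w$ *bad* if, for some $i$, a block of $\mathcal Z_i$ contains two distinct elements, one in $[h]\times W_{i-1}(w)$ and the other in $[h]\times\{w\}$.

The set $W_{i-1}(w)$ is independent of $\mathcal Z_i$, and two given elements share a block with probability $(k-1)/(m-1)$. The expected number of bad indices is therefore at most
$$\mu\,\kappa\Delta\,h^2(hk)^{\kappa\Delta}\,\frac{k-1}{m-1},$$
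which is bounded as $\mu\to\infty$. By Markov's inequality, some outcome satisfies (iii) and has at most twice this many bad indices.

In that outcome, split into singletons every block that contains an element with a bad second coordinate. This preserves (iii), and it gives (ii) for large $\mu$.

To check (i), let $w$ be the second coordinate of $y_1$. If $w$ is bad, then by induction every $y_i$ has second coordinate $w$ and lies in a singleton block. If $w$ is not bad, suppose that $y_i\ne y_i'$ for some $i$, and take the last such $i$. Then $y_i\in[h]\times W_{i-1}(w)$ and $y_i'\in[h]\times\{w\}$. This makes $w$ bad, a contradiction. ∎

### B.2 The Reduction

We use the following form of label cover. It follows from the PCP theorem (Arora et al. 1998) by applying parallel repetition (Raz 1998) to the clause–variable game of the 3SAT-5 instances of Feige (1998).

> For every $\eta>0$ there are integers $d_A,d_B$ and finite sets $\Sigma_A,\Sigma_B$ for which the following problem is NP-hard. The input is a bipartite graph with sides $A,B$, regular of degree $d_A$ on $A$ and $d_B$ on $B$, with a surjection $\tau_{ab}:\Sigma_A\to\Sigma_B$ on each edge. A labeling satisfies edge $ab$ if $\tau_{ab}$ maps the label of $a$ to the label of $b$. The task is to distinguish YES instances, in which some labeling satisfies every edge, from NO instances, in which every labeling satisfies at most an $\eta$ fraction.

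Write $\Gamma(\cdot)$ for neighborhoods in this graph. The rational constants $\eta$ and $\zeta$ are chosen in Section B.3.

**Vehicles.** A *type* is a pair $(b,f)$ with $b\in B$ and $f:\Sigma_B\times[\kappa]\to\Gamma(b)$. A *gadget* is indexed by $\gamma=(j,a,\alpha)\in[\kappa]\times A\times\Sigma_A$, and $j$ is its *stage*. Type $(b,f)$ is *eligible* for $\gamma$ if $b\in\Gamma(a)$ and $f(\tau_{ab}(\alpha),j)=a$.

Each gadget has $h=d_Ad_B^{\kappa|\Sigma_B|-1}$ eligible types, and there are $|A|h$ types in all. Apply Lemma 3 with $h$ and $\zeta$. The partitions have constant size and can be found by exhaustive search. Create $\mu$ vehicles of each type, so that $N=|A|m$. In each gadget, identify the eligible vehicles with $\Omega$, using the copy number as the second coordinate.

**Network.** Gadget $\gamma=(j,a,\alpha)$ has nodes $[\gamma,i,v]$ for eligible $v$ and $(j-1)\Delta\le i\le j\Delta$. For each $i$ with $(j-1)\Delta<i\le j\Delta$ and each $Z\in\mathcal Z_i$, it has a *trunk* edge of length $1/\Delta$ with two new end nodes. For each $v\in Z$, *connectors* lead from $[\gamma,i-1,v]$ to the tail of the trunk and from its head to $[\gamma,i,v]$.

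A vehicle $v$ of type $(b,f)$ has private nodes $O_v$, $D_v$ and $[v,\beta,j]$ for $\beta\in\Sigma_B$ and $0\le j\le\kappa$. Add connectors $O_v\to[v,\beta,0]$ and $[v,\beta,\kappa]\to D_v$ for every $\beta$. For each gadget $\gamma=(j,a,\alpha)$ for which $v$ is eligible, put $\beta=\tau_{ab}(\alpha)$ and add connectors
$$[v,\beta,j-1]\to[\gamma,(j-1)\Delta,v],\qquad[\gamma,j\Delta,v]\to[v,\beta,j].$$

Every connector has length $\zeta/(2\kappa\Delta+2\kappa+2)$. Cost and time both equal length. The network is layered, and every origin–destination path has length $\kappa+\zeta$. All windows are $[0,\kappa+\zeta]$. The family $\mathcal J$ consists of the gadgets, which are layered and hence corridors, and the remaining single edges.

**Routes.** Every node other than the end of a trunk carries the name of a vehicle. Along a path, this name can change only across a trunk, and only within its block. An $O_v$–$D_v$ path crosses one trunk for each $i\in[\kappa\Delta]$, and it begins and ends with the copy number of $v$. By Lemma 3(i), the name never changes.

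A route of a vehicle of type $(b,f)$ is therefore a choice of one $\beta\in\Sigma_B$ and, for each stage $j$, one gadget $(j,a,\alpha)$ with $a=f(\beta,j)$ and $\tau_{ab}(\alpha)=\beta$. Such a choice exists by surjectivity. A connector has at most one user. The users of a trunk are the members of its block that visit its gadget.

**Subproblems.** All vehicles depart at time $0$. The users of an edge, at most $k$ in number, enter it together. Scheduling is therefore trivial: one platoon per edge is optimal. Grouping platoons by gadget shows that every plan has convoy number at most $\kappa$. At most $m$ vehicles can visit a given corridor, and each has a constant number of trips. So the CRP can be solved by enumeration.

### B.3 Analysis of the Reduction

**Lemma 4.** *Consider any plan for a NO instance, and a set $\mathcal F$ of $t|A|$ gadgets, where $t\le t_0$. The average number of gadgets of $\mathcal F$ visited by a vehicle is at most $1-e^{-t}+\xi$, where*
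$$\xi=(1+\kappa^2)(2t_0)^{1/2}(\eta t_0)^{1/4}.$$

*Proof.* Let $\Gamma_{b,\beta,j}$ be the set of $a\in\Gamma(b)$ such that some $(j,a,\alpha)\in\mathcal F$ has $\tau_{ab}(\alpha)=\beta$. Put
$$q_{b,\beta,j}=|\Gamma_{b,\beta,j}|/d_B,\qquad t_b=\sum_{\beta,j}q_{b,\beta,j},\qquad q_b=\max_{\beta,j}q_{b,\beta,j}.$$
For uniform $b\in B$, regularity gives $\mathbb E\,t_b\le d_A|\mathcal F|/(d_B|B|)=t$.

We first bound $\mathbb E\,q_b$. Let $\Lambda(a)$ be the set of $\alpha$ with $(j,a,\alpha)\in\mathcal F$ for some $j$. Its average size is at most $t_0$. Label each $b$ with a $\beta$ that attains $q_b$. Then at least a fraction $\mathbb E\,q_b$ of the edges $ab$ can be satisfied by a label in $\Lambda(a)$. For any $W>0$, at most a fraction $t_0/W$ of the edges have $|\Lambda(a)|>W$. Label each $a$ uniformly from $\Lambda(a)$, or arbitrarily if this set is empty. The expected fraction of satisfied edges is at least $(\mathbb E\,q_b-t_0/W)/W$, and it is at most $\eta$. Taking $W=\sqrt{t_0/\eta}$ gives
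$$\mathbb E\,q_b\le2\sqrt{\eta t_0}.$$

Let $\omega_b=\min\{1,q_bt_b\}$. Since $\omega_b\le\sqrt{q_bt_b}$, the Cauchy–Schwarz inequality gives $\mathbb E\,\omega_b\le(2t_0)^{1/2}(\eta t_0)^{1/4}$.

Now choose a vehicle uniformly, and let $(b,f)$ be its type. Given $b$, the events $E_{\beta,j}=\{f(\beta,j)\in\Gamma_{b,\beta,j}\}$ are independent, with probabilities $q_{b,\beta,j}$.

The vehicle visits $\mathcal F$ only if some $E_{\beta,j}$ occurs. Since $0\le e^{-q}-(1-q)\le q^2$ on $[0,1]$, this has conditional probability
$$1-\prod_{\beta,j}(1-q_{b,\beta,j})\le1-e^{-t_b}+\omega_b .$$
It visits two gadgets of $\mathcal F$ only if $E_{\beta,j}$ and $E_{\beta,j'}$ occur for one $\beta$ and two different stages. By a union bound, this has conditional probability at most $\min\{1,\kappa q_bt_b\}\le\kappa\omega_b$.

The vehicle never visits more than $\kappa$ gadgets. Its expected number of visits to $\mathcal F$ is therefore at most $\mathbb E\big[1-e^{-t_b}+(1+\kappa^2)\omega_b\big]$. Jensen's inequality completes the proof. ∎

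**Proof of Theorem 2.** Let $\epsilon>0$ be a small rational number. Choose the constants in the following order:

1. Put $y_0=\epsilon/(\kappa k)$ and $t_0=\kappa/y_0$.
2. Choose $\eta$ so that $\xi\le\epsilon$. This fixes $d_A,d_B,\Sigma_A,\Sigma_B$.
3. Put $\zeta=\epsilon/(\kappa|\Sigma_A|)$. This fixes $\Delta$ and $\mu$.

The reduction runs in polynomial time, and every plan has $L=N(\kappa+\zeta)$.

*YES instances.* Let $\alpha^*,\beta^*$ be a labeling that satisfies every edge. A vehicle of type $(b,f)$ chooses $\beta^*(b)$. In stage $j$ it uses the gadget $(j,a,\alpha^*(a))$ with $a=f(\beta^*(b),j)$. Each of the $\kappa|A|$ gadgets $(j,a,\alpha^*(a))$ is then visited by all $m$ of its eligible vehicles. By Lemma 3(ii), each saves at least $(1-\zeta)m\,s(k)/k$. Thus
$$z^*\le N\big(\kappa+\zeta-(1-\zeta)\kappa\,s(k)/k\big).\tag{4}$$

*NO instances.* Take any plan $X$, and let $r_\gamma m$ be the number of vehicles that visit $\gamma$. Then $\sum_\gamma r_\gamma=\kappa|A|$. An edge with $n$ users saves at most $(\sigma^l+\sigma^f)(n-1)^+$ per unit cost. There are $\kappa|A||\Sigma_A|$ gadgets, so Lemma 3(iii) gives
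$$S(X)\le(\sigma^l+\sigma^f)\,N\Big(\frac1{|A|}\sum_\gamma g(r_\gamma)+\epsilon\Big).\tag{5}$$

Put $G(y)=|A|^{-1}\sum_\gamma(r_\gamma-y)^+$. For every $y\ge0$ we have $G(y)\le\kappa$. For $y\ge y_0$, the set $\mathcal F=\{\gamma:r_\gamma>y\}$ has $t|A|$ members for some $t\le t_0$. The average number of visits to $\mathcal F$ is $|A|^{-1}\sum_{\gamma\in\mathcal F}r_\gamma$. Lemma 4 therefore gives
$$G(y)\le1-e^{-t}-yt+\epsilon\le\int_0^\infty(e^{-u}-y)^+\,du+\epsilon .$$

We have $g(0)=g'(0)=0$, and $g''(y)=(k-1)(1-y)^{k-2}$ is a probability density on $[0,1]$ bounded by $k$. In particular, $g(r)=\int_0^1(r-y)^+g''(y)\,dy$. It follows that
$$\frac1{|A|}\sum_\gamma g(r_\gamma)=\int_0^1G(y)g''(y)\,dy\le\kappa ky_0+\epsilon+\int_0^\infty g(e^{-u})\,du.$$
The last integral equals
$$\int_0^1\frac{g(r)}r\,dr=1-\frac1k\int_0^1\frac{1-(1-r)^k}{r}\,dr=1-\frac{H_k}k.$$
Substituting into (5) and using $\sigma^l+\sigma^f\le2$, we obtain
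$$z^*\ge N\big(\kappa-\bar\psi(k)/k-6\epsilon\big).\tag{6}$$

*The gap.* As $\epsilon\to0$, the quotient of the bounds (6) and (4) tends to $(k-\bar\psi(k)/\kappa)/c(k)$. This expression equals $1$ at $k=1$ and exceeds $1$ at $k=2$, so its supremum over $2\le k\le\lambda$ is $\rho^-(\kappa,\lambda)$. Choose $k$, and then $\epsilon$, so that the quotient exceeds $\rho^-(\kappa,\lambda)-\varepsilon$. An algorithm with that ratio would distinguish YES from NO instances. This proves the hardness claim.

(a) In the stated cases $\rho^-=\rho$. On the instances above, every call to a subproblem can be answered in polynomial time.

(b) As $\kappa\to\infty$, the value $\rho^-(\kappa,\lambda)$ increases to $\sup_{k\le\lambda}k/c(k)=\rho_\infty$. ∎
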